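# Why the Schur product estimator is not Bayesian: A proof by change of units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance matrices in numerical weather prediction are often estimated by multiplying the sample covariance, entry by entry, with a fixed localization matrix. Webber and Morzfeld proved that this "Schur product estimator" is not the maximum a posteriori estimator for any smooth prior. Their proof rests on a four-index identity for the Hessian of the log prior. This note gives a shorter proof, which rescales a single variable and inverts a single $2\times2$ matrix. The same argument yields two stronger conclusions: (i) no regularity of the prior is needed unless the localization matrix is diagonal; (ii) the result holds for every ensemble with at least two members, however large the dimension.

## 1. Introduction

This note concerns the Bayesian status of a standard covariance estimator. In numerical weather prediction (NWP), a $d\times d$ covariance matrix has to be estimated from $n\ll d$ forecasts. The sample covariance is then full of spurious long-range correlations, and a common remedy is to damp them by a Schur product with a localization matrix [5]. Related estimators come with asymptotic guarantees in the statistics literature [1].

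Localization expresses prior knowledge, so one might expect it to come from a prior distribution. Webber and Morzfeld [8, Proposition 5.1] showed that it does not: for a positive definite localization matrix, no smooth prior has the Schur product estimator as its maximum a posteriori (MAP) estimator. Theirs is the only proof we know of. It differentiates the matrix stationarity equation with respect to each entry of the sample covariance, eliminates the Hessian of the log prior by symmetry, differentiates again, and compares columns of the localization matrix. We ask: *Is there a reason for the theorem that can be seen without this calculation?*

There is, and it is a change of units. Rescaling one variable rescales the Schur product estimate and leaves likelihood ratios unchanged. This forces the prior to follow a power law as an estimate is rescaled, and it forces the exponent to be the same for all data. A $2\times2$ example shows that the exponent does depend on the data, unless the localization matrix is diagonal. The diagonal case is immediate.

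This route has three advantages. First, it needs no Hessian, and the main step is one inequality used twice. Second, smoothness enters only in the diagonal case. Last, it applies to singular sample covariances. The proof in [8] varies the sample covariance over an open set of positive definite matrices, which actual data can produce only when $n\ge d$.

Several ingredients have precedents. Carter, Rossell, and Smith [2, Proposition 1] showed that, within a class of entrywise penalties on the precision matrix, scale invariance forces the diagonal penalty to be logarithmic or constant. Our first step is in the same spirit, with no assumption on the form of the prior. Extracting a derivative from two opposite optimality inequalities is the envelope argument familiar from mechanism design [6, 7]. Our treatment of the diagonal case is the observation that ends the proof in [8]. Gribonval and Nikolova [3] characterize penalized estimators, including those with nonsmooth penalties, through convex potentials. Their characterization leads to a derivative symmetry test of the kind used in [8]. We do not rely on any of these results.

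Section 2 recalls the estimator, and Section 3 sets up the Bayesian problem and the change of units. Section 4 gives examples, Section 5 contains the proofs, and Section 6 concludes.

We write $|A|$ for the determinant, $A\circ B$ for the entrywise product, $A\oplus B$ for a block diagonal matrix, and $\operatorname{diag}(A)$ for the diagonal part of $A$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. Positive definite matrices are always symmetric.

## 2. A brief review of Schur product estimation

Let the columns of $X\in\mathbb R^{d\times n}$ be independent samples from $\mathcal N(0,\Sigma)$, and let $S=XX^T/n$ be the sample covariance. For a fixed positive definite localization matrix $L$, the Schur product estimator is $S\circ L$. We allow $L$ to have zero entries, negative entries, and a nonconstant diagonal.

The Schur product theorem [4, Theorem 7.5.3] says that the entrywise product of positive semidefinite matrices is positive semidefinite. Since $L\succeq\mu I$ for some $\mu>0$, it gives $S\circ L\succeq\mu\operatorname{diag}(S)$. The estimate is therefore positive definite whenever $S$ has a positive diagonal.

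## 3. The Bayesian perspective and a change of units

### 3.1. Priors and MAP estimators

By a *prior* we mean any function $p$ from the positive definite matrices to $[0,\infty)$ that is not identically zero. It need not be integrable, and it may depend on $L$ and on the fixed ensemble size $n$. Up to an additive constant, the log posterior is $\frac n2F_S$, where

$$
F_S(\Sigma)=g(\Sigma)-\operatorname{tr}(S\Sigma^{-1}),
\qquad
g(\Sigma)=\tfrac2n\log p(\Sigma)-\log|\Sigma|.
\tag{3.1}
$$

The function $g$ may take the value $-\infty$, but it is finite at every maximizer of $F_S$. Conversely, every real-valued $g$ defines a prior.

We say that the Schur product estimator is a *MAP estimator* for $p$ if $S\circ L$ maximizes $F_S$ for every positive definite $S$. This is the hypothesis refuted in [8]. The maximizer need not be unique.

### 3.2. Rescaling one variable

For $t\in\mathbb R$, let $D_t$ be the diagonal matrix with entries $e^t,1,\dots,1$, and write $M(t)=D_tMD_t$ for any matrix $M$. Multiplying the first variable by $e^t$ turns $S$ into $S(t)$. Successive rescalings add their parameters, and

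$$
S(t)\circ L=(S\circ L)(t),
\qquad
\operatorname{tr}\bigl(S(t)\,\Sigma(t)^{-1}\bigr)=\operatorname{tr}(S\Sigma^{-1}).
\tag{3.2}
$$

The first identity holds because both operations act entry by entry. The second holds because $S(t)\Sigma(t)^{-1}=D_t\,S\Sigma^{-1}D_t^{-1}$.

## 4. Illustration

The examples in this section show how the proof works and where the theorem stops. Section 5 does not depend on them.

### 4.1. Two incompatible power laws

Take $S=I$ and $T=L=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$, with estimates $A=S\circ L$ and $B=T\circ L$. If the Schur product estimator were a MAP estimator, formula (5.2) below would give

$$
p(A(t))=p(A),\qquad p(B(t))=e^{nt/15}\,p(B).
$$

For data with sample covariance $S(t)$, the likelihood ratio of $B(t)$ to $A(t)$ does not depend on $t$. For large $t$, the posterior would therefore prefer $B(t)$ to its supposed maximizer $A(t)$.

### 4.2. Limits of the theorem

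1. *One variable.* If $d=1$ and $L=1$, the estimator is the MAP estimator for the flat prior. The assumption $d\ge2$, implicit in [8], is thus necessary.

2. *Diagonal localization.* If $L$ is diagonal, a continuous prior does produce the estimator. Write $K=\Sigma^{-1}$, let $\lambda>0$ be the largest number with $K\succeq\lambda\operatorname{diag}(K)$, and take $g=\sum_i\log(\lambda K_{ii})/L_{ii}$. Then
$$
F_S(\Sigma)\le\sum_i\bigl[\log(\lambda K_{ii})/L_{ii}-S_{ii}\,\lambda K_{ii}\bigr].
$$
At $\Sigma=S\circ L$ we have $\lambda=1$, equality holds, and each summand attains its maximum.

3. *One sample.* Let $n=1$, take $L$ as in Section 4.1, and consider only $S=xx^T$ with $x_1x_2\ne0$. The smooth choice $g=2\log|K|-\frac43\log(K_{11}K_{22})$ produces the estimator. Indeed, with $y=|x_1x_2|\sqrt{K_{11}K_{22}}$ and $q=-x_1x_2K_{12}/y\in(-1,1)$,
$$
F_S(\Sigma)\le 2\log(1-q^2)+\tfrac43\log y-2(1-q)y-\tfrac43\log|x_1x_2|,
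$$
with equality when $K_{11}x_1^2=K_{22}x_2^2$. Maximizing the right side over $y$ and then $q$ gives $y=4/3$ and $q=1/2$. The matrix $\Sigma=S\circ L$ meets all three conditions. Hence Proposition 5.2 cannot be extended to $n=1$.

## 5. Properties of the Schur estimator

The first assertion below is the theorem of Webber and Morzfeld, with smoothness weakened to differentiability.

**Proposition 5.1.** *Let $d\ge2$ and let $L$ be positive definite. The Schur product estimator is not a MAP estimator for any differentiable prior. If $L$ is not diagonal, it is not a MAP estimator for any prior at all.*

*Proof.* Suppose it is a MAP estimator for a prior $p$.

*Step 1: The number $\kappa(S)=\bigl[S(S\circ L)^{-1}\bigr]_{11}$ does not depend on $S$.* Put $A=S\circ L$. By (3.2), the matrix $A(t)$ maximizes $F_{S(t)}$, and comparing it with $\Sigma(t)$ gives

$$
g(\Sigma(t))-g(A(t))\le\operatorname{tr}(S\Sigma^{-1})-\operatorname{tr}(SA^{-1})
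\tag{5.1}
$$

for all positive definite $\Sigma$ and all $t\in\mathbb R$. The right side does not depend on $t$.

First take $\Sigma=A(\varepsilon)$, so that $\Sigma^{-1}=D_{-\varepsilon}A^{-1}D_{-\varepsilon}$ with $D_{-\varepsilon}=I-\varepsilon e_1e_1^T+O(\varepsilon^2)$. Then, uniformly in $t$,

$$
g(A(t+\varepsilon))-g(A(t))\le-2\kappa(S)\,\varepsilon+O(\varepsilon^2).
$$

Replacing $(t,\varepsilon)$ by $(t+\varepsilon,-\varepsilon)$ gives the matching lower bound. Hence $t\mapsto g(A(t))$ has constant derivative $-2\kappa(S)$, and

$$
g(A(t))=g(A)-2\kappa(S)\,t.
\tag{5.2}
$$

Now take $\Sigma=T\circ L$ for another sample covariance $T$. By (5.2) for $S$ and for $T$, the left side of (5.1) is an affine function of $t$ with slope $2\kappa(S)-2\kappa(T)$. It is bounded above on $\mathbb R$, so $\kappa(S)=\kappa(T)$.

*Step 2: $L$ is diagonal.* Choose any two variables, and label them $1$ and $2$ so that $a=L_{11}\ge c=L_{22}$. Then $b=L_{12}$ satisfies $b^2<ac\le a^2$, so $b\ne a$. For $|r|<1$, inverting a $2\times2$ block gives

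$$
\kappa(S_r)=\frac{c-br^2}{ac-b^2r^2},
\qquad\text{where }
S_r=\begin{pmatrix}1&r\\r&1\end{pmatrix}\oplus I_{d-2}.
\tag{5.3}
$$

The equation $\kappa(S_{1/2})=\kappa(S_0)=1/a$ reduces to $b(a-b)=0$. Thus $b=0$, which proves the second assertion.

*Step 3: $p$ is not differentiable.* Since $L$ is diagonal, $F_{S_0}$ and $F_{S_{1/2}}$ are both maximized at $\Sigma=L$. If $p$ were differentiable, their difference would be stationary there. But the difference is $(\Sigma^{-1})_{12}$, a nonzero linear function of $\Sigma^{-1}$, and so it has no stationary point. ∎

The proof uses only a few sample covariances and their rescalings. They can all be chosen with rank at most two.

**Proposition 5.2.** *Let $d\ge2$ and $n\ge2$. Both assertions of Proposition 5.1 remain true if $S\circ L$ is required to maximize $F_S$ only for $S=XX^T/n$, where $X\in\mathbb R^{d\times n}$ has no zero row. In either assertion, if the prior is continuous, then $S\circ L$ fails to maximize the posterior with positive probability under every nondegenerate Gaussian model.*

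*Proof.* This class of sample covariances is closed under rescaling and relabeling, so Step 1 is unchanged. Let $u,v\in\mathbb R^n$ be orthogonal vectors of squared length $n$. Let $T_0$ and $T_\pm$ be the sample covariances of the data matrices with rows $(u,v,v,\dots,v)$ and $(u,\pm u,v,\dots,v)$. They are block diagonal, with leading blocks $(1)$ and $\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$, respectively.

In the notation of Step 2, $\kappa(T_0)=1/a$ and $\kappa(T_+)=(c-b)/(ac-b^2)$. Equating these again gives $b=0$. Then $T_+\circ L=T_-\circ L$, and Step 3 applies to $F_{T_-}-F_{T_+}=4(\Sigma^{-1})_{12}$.

Consequently, there are $X$ and $\Sigma$ with

$$
p(\Sigma)\,p(X\mid\Sigma)>p(S\circ L)\,p(X\mid S\circ L),
$$

where $p(X\mid\cdot)$ is the Gaussian likelihood. For a continuous prior, this inequality persists on a neighborhood of $X$, which has positive probability. ∎

**Remark 5.3 (stationary points).** The theorem in [8] concerns maximizers, but its proof also excludes the possibility that $S\circ L$ is always a stationary point of $F_S$. For completeness, we show that the mixed-derivative idea of [8] gives this variant quickly when it is restricted to two entries of the precision matrix.

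Let $g$ be differentiable and let $a,b,c$ be as in Step 2. If $b=0$, then $S_0\circ L=S_{1/2}\circ L$ and the argument of Step 3 applies. Otherwise, put $K=\begin{pmatrix}u&v\\v&1\end{pmatrix}\oplus I_{d-2}$ and $f(u,v)=g(K^{-1})$. For $(u,v)$ near $(1,0)$, we have $K^{-1}=S\circ L$ with the positive definite matrix

$$
S=\frac1{u-v^2}\begin{pmatrix}1/a&-v/b\\-v/b&u/c\end{pmatrix}\oplus(1/L_{33})\oplus\dots\oplus(1/L_{dd}).
$$

Stationarity gives

$$
f_u=S_{11}=\frac1{a(u-v^2)},\qquad f_v=2S_{12}=\frac{-2v}{b(u-v^2)}.
$$

These functions are smooth, so $f_{uv}=f_{vu}$. For $v\neq0$ this forces $a=b$, a contradiction.

## 6. Conclusions

The Schur product estimator commutes with changes of units, and a MAP estimator $\hat\Sigma$ with this property must keep the diagonal of $S\hat\Sigma^{-1}$ independent of the data. A $2\times2$ calculation shows that positive definite localization does so only when it discards every correlation. A differentiable prior cannot discard them all. This recovers the theorem of Webber and Morzfeld without their Hessian calculation.

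For nondiagonal localization matrices, the obstruction cannot be avoided by allowing a rough prior, and it is already present in ensembles of size two. It therefore holds in the regime $n\ll d$ in which localization is used.
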